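# Beyond Hi-Fi's pairs: the cost of testing zero overlap in partial information decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative partial information decomposition (PID) assigns a redundancy and a synergy to every pair of disjoint source groups, and the smaller of the two is the overlap of the pair. For three sources, two kinds of inequalities are known to decide whether all overlaps can vanish together. We study how large such a criterion must be for $n$ sources on arbitrary finite alphabets, allowing linear or semidefinite constraints and auxiliary variables. If zero overlap is required on the pairs whose smaller group has at most $k$ sources, the smallest size is $2^{O(n)}$ for $k\le2$ and $2^{\Theta(n^{k-1})}$ for every fixed $k\ge3$. If it is required on all pairs, the size is at least $2^{2^n/n^{O(1)}}$, and the problem is NP-complete with all $2^n$ mutual informations as input. Approximation does not remove the obstacle. For every $\varepsilon>0$ and large $n$, any $2^{2^{c(\varepsilon)n}}$ necessary linear inequalities are satisfied by a distribution on which every nonnegative PID has an overlap of at least a fraction $1/2-\varepsilon$ of the total information. No overlap can exceed one half. The upper bounds follow from a counting lemma for set systems, and the lower bounds from known bounds for graph polytopes, which we embed in the mutual informations.

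## I. Introduction

When many variables inform a target, we often describe them two groups at a time, asking what the groups share and what they reveal only together. Partial information decomposition (PID) [1] derives all these descriptions from one set of atoms, which are usually meant to be nonnegative. Many measures have been proposed [2], and beyond two sources several natural combinations of axioms are inconsistent [3–6]. Those results concern rules that must work on every distribution. They leave open how hard it is to tell, for one given distribution, whether the descriptions of its pairs fit together.

Van Santen, Rosseel and Marinazzo [7] posed this question for the overlap of redundancy and synergy. The overlap parameterizes the segment of nonnegative bivariate PIDs [8]. It is zero for the information-theoretic version of the feature-importance method Hi-Fi [9], and largest for the minimum mutual information (MMI) decomposition. They proved that two conditions, (M) and (S), decide whether three sources admit zero overlap on all pairs. They also showed that these conditions do not suffice for four sources, and named a characterization for $n\ge4$ as a next step. Their general method is a linear program with $D(n)-2$ atoms, where the Dedekind number $D(n)$ grows doubly exponentially.

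We determine how far their three-source theorem can be extended. The relevant parameter is the size $k$ of the smaller group in a pair, which is one for the pairs that Hi-Fi examines (Sec. II). For fixed $k\ge2$, a criterion with $2^{O(n^{k-1})}$ inequalities exists (Sec. III). From $k=3$ on, the stable set polytope of any graph with $\Theta(n^{k-1})$ vertices can be written into the mutual informations (Sec. IV). The upper bound is therefore tight, and a linear or semidefinite criterion of size polynomial in the number of Shannon terms exists exactly for $k\le2$. For all pairs, the program of Ref. [7] is optimal up to a polynomial factor in its exponent. The lower bounds persist when zero overlap only has to be distinguished from an overlap close to MMI's (Sec. V).

Our notion of size comes from the theory of extended formulations [10,11]. We use the lower bounds of Göös, Jain and Watson [12] and of Pelleriti and Pokutta [13] for stable sets, and that of Kothari, Meka and Raghavendra [14] for cuts. The new steps are the embeddings that carry these bounds to PID and the counting lemma that matches them.

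## II. Zero overlap: pairs and tests

### A. Partial information decomposition

Let $Y,X_1,\dots,X_n$ take finitely many values, and write $f(A)=I(Y;X_A)$ and $I=f([n])$. We index atoms by up-sets $U$: families of subsets of $[n]$ that are closed under supersets, contain $[n]$ and omit $\emptyset$. A nonnegative PID is a measure $\pi$ on up-sets with
$$\pi[A\in U]=f(A)\qquad\text{for all }A\subseteq[n].$$
A *pair* consists of disjoint nonempty sets $A,B$, and its *order* is $\min(|A|,|B|)$. Its redundancy and synergy are
$$\mathrm{Red}=\pi[A,B\in U],\qquad \mathrm{Syn}=\pi[A,B\notin U,\ A\cup B\in U].$$
Their difference is the co-information $C_{A,B}=f(A)+f(B)-f(A\cup B)$. The overlap $\delta=\min(\mathrm{Red},\mathrm{Syn})$ lies between $0$ and MMI's value $\delta_{\max}=\min\{f(A),f(B)\}-[C_{A,B}]^+$ [7]. The two events above are disjoint, so $\delta\le I/2$.

We call $f$ *$k$-feasible* if one nonnegative PID has zero overlap on all pairs of order at most $k$, and *feasible* if one has zero overlap on all pairs. An up-set is *admissible* for a pair if

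- it does not contain both $A$ and $B$, in the case $C_{A,B}\le0$;
- it contains $A$ or $B$ whenever it contains $A\cup B$, in the case $C_{A,B}>0$.

A pair has zero overlap exactly when every up-set with a positive atom is admissible for it.

The following known fact [15] lets us specify examples through $f$ alone. The construction is standard secret sharing [16], whose relation to PID is discussed in Ref. [17].

**Lemma 1 (Realization).** *Every nondecreasing $f$ with $f(\emptyset)=0$ arises from a distribution on finite alphabets. If $f$ is integer-valued, the target can consist of $f([n])$ uniform bits.*

*Proof.* Cut $f$ into level sets, $f=\sum_jh_j\mathbf 1_{U_j}$, with $h_j=1$ in the integer case. Let $Y$ have independent components $Y_j$ in a finite cyclic group, with $H(Y_j)=h_j$. Independently for each minimal set $M$ of $U_j$, draw $|M|$ summands uniformly subject to their sum being $Y_j$, and give one to each source in $M$. The summands for $Y_j$ held by $A$ determine $Y_j$ if $A\in U_j$, and are independent of it otherwise. The informations add over $j$. ∎

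### B. Tests

No criterion can be assembled from conditions on a bounded number of merged groups.

**Example 1 (Two thresholds).** Let $n=2h\ge4$ and
$$f(A)=\mathbf 1[|A|\ge h]+\mathbf 1[|A|\ge h+2].$$
If $A\subset A'$ and $f(A)=f(A')$, an up-set with a positive atom contains both sets or neither. The sets of sizes $h$ and $h+1$ are connected by inclusions, so they all enter $U$ together. Every pair of complementary $h$-sets therefore has $\delta=1=I/2$ under every nonnegative PID.

If a source is dropped, no two disjoint groups are both informative, so the result is feasible. If two sources are merged, let $U_1$ contain the groups of original size $h$ or $h+1$ that include the merged source, and $U_2$ those that exclude it. Add all larger groups to both. These are up-sets without disjoint members, and $f=\mathbf 1_{U_1}+\mathbf 1_{U_2}$, so the result is again feasible.

We therefore allow a much wider class of criteria.

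**Definition 1 (Tests).** The *sign pattern* of $f$ is the set of pairs with $C_{A,B}>0$. A *linear test* assigns to each sign pattern a system of linear equations and weak inequalities in the values of $f$ and any auxiliary real variables. It *accepts* $f$ if the system for the pattern of $f$ is solvable. Its *size* is the largest number of inequalities in one system. A *semidefinite test* uses a linear matrix inequality instead, and its size is the largest matrix order. A test is *valid* if it accepts every feasible $f$.

Conditions (M) and (S) form a valid linear test, since $[C_{A,B}]^+$ is linear once the pattern is fixed. The program of Ref. [7] gives a test of size $D(n)-2$. A test is *exact* for a property if it accepts precisely the distributions that have it. Exact tests for $k$-feasibility are valid.

## III. Pairs of bounded order: an upper bound

It is enough to record which of the small groups an up-set contains. The rest can be handled by a disjunctive formulation in the sense of Balas [18].

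**Lemma 2 (Splitting by small groups).** *Fix a sign pattern and a list of pairs $(A,B)$, and let $\mathcal S$ be the family of their first members. Let $\mathcal T$ be a collection of subfamilies of $\mathcal S$ that includes $U\cap\mathcal S$ whenever $U$ is admissible for all listed pairs. Then zero overlap on the list is described by a linear system with at most $n2^n|\mathcal T|$ inequalities.*

*Proof.* Require $f=\sum_{t\in\mathcal T}g_t$, where each $g_t$ is nondecreasing and $g_t(\emptyset)=0$. For every listed pair impose the following equations.

- If $A\in t$, require $g_t(A)=g_t([n])$, and also $g_t(B)=0$ when $C_{A,B}\le0$.
- If $A\notin t$, require $g_t(A)=0$, and also $g_t(A\cup B)=g_t(B)$ when $C_{A,B}>0$.

A PID with zero overlap gives the solution $g_t=\sum_{U:\,U\cap\mathcal S=t}\pi(U)\mathbf 1_U$. Conversely, the indicators of the level sets of $g_t$ satisfy the same equations as $g_t$, so these level sets are admissible. Cutting every $g_t$ into level sets gives the required PID. ∎

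For $k=1$ this gives size $2^{O(n)}$ at once. For general $k$ it gives $2^{O(n^k)}$, which is not polynomial in $2^n$ even for $k=2$. The next lemma, proved in Appendix A, removes a factor $n$ from the exponent.

**Lemma 3 (Counting).** *Fix $k\ge2$. Let $\mathcal H$ be a collection of families of $k$-subsets of $[n]$ such that, for all $H,H'\in\mathcal H$,*

$(*)$ *no union of two disjoint members of $H\setminus H'$ contains a member of $H'$.*

*Then $|\mathcal H|\le2^{O(n^{k-1})}$.*

**Theorem 1 (Bounded order).** *For fixed $k\ge2$, $k$-feasibility has an exact linear test of size $2^{O(n^{k-1})}$. For rational $f$ it can be decided in time $2^{O(n^{k-1})}$ times a polynomial in the input length.*

*Proof.* Fix the sign pattern. Call a family $H$ of $k$-sets *consistent* if the following holds for all disjoint $k$-sets $e,e'$. If $C_{e,e'}\le0$, then $H$ does not contain both. If $C_{e,e'}>0$ and a member of $H$ lies inside $e\cup e'$, then $H$ contains $e$ or $e'$.

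The $k$-sets of an up-set that is admissible for all pairs of order at most $k$ form a consistent family. Consistent families satisfy $(*)$: disjoint $e,e'\in H$ force $C_{e,e'}>0$, and the second condition then applies to $H'$. By Lemma 3 there are $2^{O(n^{k-1})}$ of them. Apply Lemma 2 to the pairs with $|A|\le k$, letting $\mathcal T$ consist of all unions of a consistent family with an arbitrary family of smaller nonempty sets. Then $|\mathcal T|\le2^{O(n^{k-1})}$.

Consistency is preserved when a source is removed. We can therefore list the consistent families on $[1],[2],\dots,[n]$ in turn, trying at most $2^{n^{k-1}}$ extensions of each, and then solve the linear program. ∎

## IV. Graphs inside the Shannon terms

In Example 1, equal values of $f$ on nested sets tie distant groups together. We now use such ties to represent a graph $G=(V,E)$ with $N$ vertices.

**Definition 2 (Wiring).** Take a family of nonempty subsets of $[n]$, called *generators*, each carrying a label $u$ or $\bar u$ with $u\in V$. Let $w(S)$ be the set of labels of the generators contained in $S$. Generators $S,S'$ are *linked* if $w(S\cup S')$ contains only their labels. The family is a *wiring* of $G$ if the following hold.

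- **(W1)** Every generator is linked to itself. Any two with the same label are joined by a chain of linked generators with that label.
- **(W2)** For each edge $uv$, taken in either order, a generator labeled $u$ is linked to one labeled $\bar v$.
- **(W3)** Each $u$ has disjoint generators $A_u,B_u$ labeled $u,\bar u$, and no other two generators are disjoint.

**Lemma 4 (Existence of wirings).**

*(i) For fixed $k\ge3$ there is $c_k>0$ such that, for large $n$, every graph with $N\le c_kn^{k-1}$ has a wiring with $|A_u|=k$ for all $u$.*

*(ii) There is an absolute constant $b$ such that, for $n\ge2$ and $\Delta\ge1$, every graph with degrees at most $\Delta$ and $N\le2^n/(n\Delta)^b$ has a wiring.*

*Both wirings can be constructed in time $2^{O(n)}$.*

The proof is in Appendix B. Let $L(G)$ be the set of $(x,y)\in[0,1]^V\times[0,1]^E$ with $x_u+x_v-1\le y_{uv}\le\min(x_u,x_v)$. Given a wiring and $(x,y)\in L(G)$, define
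$$
f_{x,y}(S)=\begin{cases}
0,&w(S)=\emptyset,\\
x_u,&w(S)=\{u\},\\
1-x_u,&w(S)=\{\bar u\},\\
1-x_v+y_{uv},&w(S)=\{u,\bar v\},\ uv\in E,\\
1,&\text{otherwise.}
\end{cases}\tag{1}
$$
This function is affine in $(x,y)$. We write $\delta_u$ for the overlap of $(A_u,B_u)$.

**Proposition 1 (Embedding).**

*(i) The function $f_{x,y}$ arises from a distribution with $I=1$ and no positive co-information. The pair $(A_u,B_u)$ has $\delta_{\max}=\min(x_u,1-x_u)$.*

*(ii) If a random set $\sigma\subseteq V$ has $\Pr[u\in\sigma]=x_u$ for all vertices and $\Pr[u,v\in\sigma]=y_{uv}$ for all edges, then $f_{x,y}$ is feasible.*

*(iii) Every nonnegative PID of $f_{x,y}$ yields random sets $\sigma,\sigma'\subseteq V$ such that, for every vertex $u$ and every edge $uv$ in either order,*
$$
\begin{gathered}
\Pr[u\in\sigma]=\Pr[u\in\sigma']=x_u,\qquad \Pr[u\in\sigma\setminus\sigma']=\delta_u,\\
\Pr[u\in\sigma,\ v\in\sigma']\le y_{uv}.
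\end{gathered}\tag{2}
$$

*Proof.* (i) The map $w$ is nondecreasing, and $\max(x_u,1-x_v)\le1-x_v+y_{uv}\le1$. Hence $f_{x,y}$ is nondecreasing, and Lemma 1 applies. Since $w([n])$ contains every label, $I=1$.

If one member of a pair contains no generator, its value is zero, so $C\le0$. Otherwise every generator in one member is disjoint from every generator in the other. By (W3) the two label sets are $\{u\}$ and $\{\bar u\}$ for some $u$, so $C=x_u+(1-x_u)-1=0$. This also gives $\delta_{\max}$.

(ii) By affinity, $f_{x,y}$ is the average of the functions (1) that belong to the individual outcomes of $\sigma$. Each of these takes only the values $0$ and $1$, so it is the indicator of an up-set. That up-set has no two disjoint members, since they would have $C=1$, contrary to (i). The average is thus a PID with zero redundancy on every pair.

(iii) The PID is a probability measure. If $S,S'$ are linked and have the same label, then $f(S)=f(S\cup S')=f(S')$, so the events $S\in U$ and $S'\in U$ agree almost surely. By (W1), all generators with a given label enter $U$ together. Put
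$$\sigma=\{u:A_u\in U\},\qquad\sigma'=\{u:B_u\notin U\}.$$
The first line of Eq. (2) follows from Eq. (1) and $C_{A_u,B_u}=0$. Applying Eq. (1) to the union of the generators in (W2) gives
$$\Pr[u\in\sigma\text{ or }v\notin\sigma']\le1-x_v+y_{uv}.$$
Subtracting $\Pr[v\notin\sigma']=1-x_v$ gives the second line. ∎

A set of vertices is *stable* if it contains no edge, and $\mathrm{STAB}(G)$ is the convex hull of the indicators of stable sets.

**Corollary 1 (Stable sets).** *For $(x,0)\in L(G)$ the following are equivalent: $x\in\mathrm{STAB}(G)$; $f_{x,0}$ is feasible; some nonnegative PID of $f_{x,0}$ has $\delta_u=0$ for all $u$.*

*Proof.* The first statement implies the second by Proposition 1(ii), and the second implies the third. Under the third, Eq. (2) makes $\sigma=\sigma'$ almost surely a stable set, with marginals $x$. ∎

## V. What a small test cannot see

### A. Zero overlap against MMI's overlap

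Pelleriti and Pokutta [13, Main Theorem 4] prove a bound that we use in the following form. For every $\alpha\ge1$ there are $\gamma>0$ and $\Delta$ such that, for all large $N$, some graph $G$ with $N$ vertices and degrees at most $\Delta$ has this property. If $K\supseteq\mathrm{STAB}(G)$ is the projection of a linear or semidefinite system of size less than $e^{\gamma N}$, then some $x\in K$ and $W\subseteq V$ satisfy
$$\sum_{u\in W}x_u>\alpha\,a(W),\tag{3}$$
where $a(W)$ is the largest size of a stable subset of $W$.

**Theorem 2 (Lower bounds).** *For every $0<\varepsilon<1$ there is $\eta>0$ such that the following hold for all large $n$.*

*(i) Fix $k\ge3$. For some $c=c(k,\varepsilon)>0$, every valid linear or semidefinite test of size at most $2^{cn^{k-1}}$ accepts a distribution with $I>0$ on which every nonnegative PID has a pair of order at most $k$ with*
$$\delta\ge(1-\varepsilon)\,\delta_{\max}+\eta I.\tag{4}$$

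*(ii) With pairs of any order, the same holds for tests of size at most $2^{2^n/n^{\beta}}$, where $\beta$ is an absolute constant.*

*Proof.* Take $\alpha=2/\varepsilon$ and the graph above. In case (i) let $N=\lfloor c_kn^{k-1}\rfloor$. In case (ii) let $N=\lfloor2^n/(n\Delta)^b\rfloor$ and $\beta=b+1$. Wire the graph by Lemma 4, and let $K$ be the set of $x$ for which $(x,0)\in L(G)$ and the test accepts $f_{x,0}$.

All these functions have the empty sign pattern, so the test applies one system to all of them. Substituting Eq. (1) and adding the $O(N)$ inequalities of $L(G)$ describes $K$ by a system of size less than $e^{\gamma N}$, for small $c$ and large $n$. Validity and Corollary 1 give $K\supseteq\mathrm{STAB}(G)$. Choose $x$ and $W$ as in Eq. (3), which forces $W\neq\emptyset$.

Take any nonnegative PID of $f_{x,0}$. By Eq. (2), $\sigma\cap\sigma'$ is almost surely stable and contains $u$ with probability $x_u-\delta_u$. Thus $\sum_{u\in W}(x_u-\delta_u)\le a(W)$, and
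$$\sum_{u\in W}\big[\delta_u-(1-\varepsilon)x_u\big]\ \ge\ \varepsilon\sum_{u\in W}x_u-a(W)\ \ge\ a(W)\ \ge\ \frac{|W|}{\Delta+1}.$$
Some $u$ therefore has $\delta_u\ge(1-\varepsilon)x_u+1/(\Delta+1)$. Since $\delta_{\max}\le x_u$ and $I=1$, Eq. (4) holds with $\eta=1/(\Delta+1)$. ∎

An exact test cannot accept such a distribution. Together with Sec. III this gives Table I.

**Table I.** Smallest size of an exact test, linear or semidefinite.

| Pairs required to have zero overlap | Size |
|---|---|
| Order at most $k$, for $k\le2$ | $2^{O(n)}$ |
| Order at most $k$, for fixed $k\ge3$ | $2^{\Theta(n^{k-1})}$ |
| All pairs | between $2^{2^n/n^{\beta}}$ and $D(n)\le2^{2^n}$ |

*Remark 1.* Reference [13] is a recent preprint. For exact linear tests, one can instead combine Corollary 1 with the bounded-degree graphs of Ref. [12], whose stable set polytopes need $2^{\Omega(N/\log N)}$ inequalities even with auxiliary variables. This costs only a factor $\log n$ in the exponent of the second row and a larger $\beta$ in the third.

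The pair in Eq. (4) may depend on the PID. This dependence is unavoidable, as the obstruction can be moved off very many pairs at once.

**Corollary 2 (Pairs checked in batches).** *Let $\varepsilon,\eta,\beta$ be as in Theorem 2. For large $n$ there is a distribution with $I>0$ in which any $r=\lfloor2^n/n^{\beta+2}\rfloor$ pairs have zero overlap under some common nonnegative PID, although every nonnegative PID has a pair satisfying Eq. (4).*

*Proof.* There are at most $3^{nr}$ lists of $r$ pairs. For each, take the system of Lemma 2 with $|\mathcal T|\le2^r$ and its own auxiliary variables. Together they form a valid test of size at most $3^{nr}2^rn2^n\le2^{2^n/n^\beta}$. Apply Theorem 2(ii). ∎

### B. Half of the total information

For linear tests the undetected overlap can approach its absolute limit $I/2$. We use Corollary 1.3 of Ref. [14]: for every $\theta>0$ there is $\gamma>0$ such that, for large $N$, every linear relaxation of Max-Cut on $N$ vertices with fewer than $2^{N^\gamma}$ inequalities has integrality gap at least $2-\theta$.

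**Theorem 3 (Largest possible error).** *For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, every valid linear test of size at most $2^{2^{cn}}$ accepts a distribution with $I>0$ on which every nonnegative PID has a pair with $\delta\ge(\tfrac12-\varepsilon)I$.*

*Proof.* Assume $\varepsilon<1/2$ and put $\theta=2\varepsilon/3$. By Lemma 4(ii), the complete graph on $N=2^{\Omega(n)}$ vertices has a wiring. For $d\in[0,1]^E$ set $x_u=1/2$ and $y_{uv}=(1-d_{uv})/2$. If $d$ is the indicator of a cut, choose either side with probability $1/2$. Proposition 1(ii) then shows that $f_{x,y}$ is feasible.

The vectors $d$ with $f_{x,y}$ accepted thus form a linear relaxation of Max-Cut. Its size exceeds that of the test by at most $N^2$. For small $c$ there are consequently an accepted $d$ and a graph $F$ on $V$ such that the mean of $d$ over the edges of $F$ is at least $(2-\theta)\mu$, where $\mu$ is the largest fraction of these edges in a cut. Since $\mu\ge1/2$ and $d\le1$,
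$$\operatorname{mean}_F(1-d_{uv})\le\frac\theta2,\qquad \mu\le\frac1{2-\theta}\le\frac{1+\theta}2.\tag{5}$$

Take any nonnegative PID of this $f_{x,y}$ and define a partial cut, as in Ref. [19], by
$$\xi_u=\mathbf 1_\sigma(u)+\mathbf 1_{\sigma'}(u)-1\in\{-1,0,1\}.$$
Equation (2) gives $\mathbb E\,\xi_u^2=1-2\delta_u$. Because all marginals equal $1/2$, it also gives
$$\Pr[\mathbf 1_\sigma(u)=\mathbf 1_{\sigma'}(v)]=2\Pr[u\in\sigma,\ v\in\sigma']\le1-d_{uv}.$$
Using this in both orders, $\xi_v=-\xi_u$ except with probability at most $2(1-d_{uv})$. Hence
$$\mathbb E[-\xi_u\xi_v]\ge1-2\delta_u-4(1-d_{uv}).$$
Replacing the zeros of $\xi$ by independent random signs produces a cut, so $\operatorname{mean}_F\mathbb E[-\xi_u\xi_v]\le2\mu-1\le\theta$. With Eq. (5) we obtain $1-2\max_u\delta_u-2\theta\le\theta$, that is, $\max_u\delta_u\ge\frac12-\varepsilon$. ∎

### C. General algorithms

The same embedding constrains methods that are not tests in our sense.

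**Theorem 4 (Complexity).** *Let the input be the table of all $2^n$ values of a rational nondecreasing $f$ with $f(\emptyset)=0$.*

*(i) Feasibility is NP-complete.*

*(ii) Under the exponential time hypothesis, $k$-feasibility cannot be decided in time $2^{o(n^{k-1})}$ for any fixed $k\ge3$.*

*Both statements hold for three-bit targets with integer $f$ and no positive co-information.*

*Proof.* By Carathéodory's theorem, a feasible $f$ is a nonnegative combination of the indicators of at most $2^n$ admissible up-sets. Such a list can be verified by linear programming, so feasibility is in NP.

Given a graph $\Gamma$ with $m$ vertices, let $G$ have vertices $(v,i)$, $i=1,2,3$. Join $(v,i)$ to $(v,j)$ for $i\ne j$, and to $(v',i)$ when $vv'$ is an edge of $\Gamma$. Stable sets of size $m$ in $G$ are the proper three-colorings of $\Gamma$. If $x\equiv1/3$ lies in $\mathrm{STAB}(G)$, such a set exists, because $\sum_ux_u=m$. Conversely, the three cyclic shifts of a coloring average to $x$. By Corollary 1, $3f_{x,0}$ is feasible exactly when $\Gamma$ is three-colorable. Its values lie in $\{0,1,2,3\}$.

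For (i), Lemma 4(ii) wires $G$ with $n=O(\log m)$, so the table is computed in polynomial time. For (ii), Lemma 4(i) gives $n=O(m^{1/(k-1)})$, so the table takes time $2^{o(m)}$. For this wiring, feasibility and $k$-feasibility coincide by Corollary 1. An algorithm as in (ii) would then decide three-colorability in time $2^{o(m)}$, contrary to the hypothesis [20]. ∎

## VI. Discussion

### A. How far the three-source criterion extends

For pairs with a group of at most two sources, zero overlap can be decided in time polynomial in the table of Shannon terms, for any $n$. Groups of three already encode arbitrary graphs on quadratically many vertices. None of the hard examples has a positive co-information, so Hi-Fi reports no redundancy on them and both (M) and (S) hold.

The difficulty is not confined to the zero end of the segment. Fix $\lambda<1$ and ask for a nonnegative PID with $\delta\le\lambda\delta_{\max}$ on all pairs. An exact test for this property is valid, so Theorem 2 applies with $\varepsilon<1-\lambda$. At $\lambda=1$, MMI always provides a solution.

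### B. Recommendations

A claim that zero overlap is attainable should state the order of the pairs it covers. For all pairs, it is best supported by an explicit PID, which never needs more than $2^n$ nonzero atoms. Checks on merged subsystems or on batches of pairs do not establish it, even approximately (Example 1 and Corollary 2).

### C. Limitations and outlook

The lower bounds are asymptotic worst-case statements, and their source alphabets grow with $n$. They do not cover binary or scalar Gaussian sources. The constants in Theorem 1 have not been optimized. For all pairs, a polynomial factor separates the exponents in Table I, and we do not know whether Theorem 3 holds for semidefinite tests.

## Appendix A: Proof of Lemma 3

Let $\mathcal H-v$ be the collection obtained by removing from each family the sets that contain the point $v$. It inherits $(*)$. By induction it suffices to find, for $n\ge k$, a point $v$ with
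$$|\mathcal H|\le2^{O(n^{k-2})}\,|\mathcal H-v|.$$
Families with the same image in $\mathcal H-v$ form a *$v$-class*. We write $T+v$ for $T\cup\{v\}$.

*Light and heavy differences.* Call a family $D$ of $k$-sets containing $v$ *light* if some $(k-1)$-set $T$ with $v\notin T$ and $T+v\notin D$ meets every member of $D$. Otherwise call it *heavy*. For $k=2$ only the empty family is light. For $k\ge3$ there are at most $n^{k-1}2^{(k-1)n^{k-2}}$ light families. In both cases their number $\ell$ is $2^{O(n^{k-2})}$.

Write $H\to_vH'$ if the two families lie in one $v$-class and $H\setminus H'$ is heavy. Call $v$ *active* for $H$ if $H''\to_vH$ for some $H''$. For active $v$, put
$$D_v(H)=\bigcup_{H':\,H\to_vH'}(H\,\triangle\,H'),$$
and put $D_v(H)=\emptyset$ otherwise.

*Most points allow few changes.* Fix $H$ and a $(k-1)$-set $T$. We claim that at most $2k$ points $v\notin T$ have $T+v\in D_v(H)$. Otherwise there is a set $J$ of $k+1$ such points, all active, for which one of the following cases holds.

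1. No $T+v$ with $v\in J$ lies in $H$. Pick $v\in J$ and $H'$ with $H\to_vH'$ and $T+v\in H'$. Since $H\setminus H'$ is heavy and omits $T+v$, it has a member $e'\ni v$ disjoint from $T$. Pick $u\in J\setminus e'$. Some $H''$ in the $u$-class of $H$ contains $e=T+u$. The set $T+v$ belongs to $H'$ and lies inside $e\cup e'$.

2. Every $T+v$ with $v\in J$ lies in $H$. Pick $u\in J$ and $H''\to_uH$. Since $H''\setminus H$ is heavy and omits $T+u$, it has a member $e\ni u$ disjoint from $T$. Pick $v\in J\setminus e$. Some $H'$ in the $v$-class of $H$ omits $e'=T+v$. The set $T+u$ belongs to $H'$, since it avoids $v$, and lies inside $e\cup e'$.

In both cases $e\in H''\setminus H$ and $e'\in H\setminus H'$ are disjoint. Since $v\notin e$, we have $e\notin H'$. Since $u\notin e'$, we have $e'\in H''$. Thus $e,e'\in H''\setminus H'$, contradicting $(*)$.

Summing the claim over $T$ gives $\sum_v|D_v(H)|\le2kn^{k-1}$. For each $H$, at least half of the points therefore satisfy
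$$|D_v(H)|\le m:=4kn^{k-2}.\tag{A1}$$
Fix a point $v$ for which Eq. (A1) holds for at least half of all $H\in\mathcal H$.

*Counting within a class.* Given $H$, another family is determined by its two differences with $H$. Hence at most $\ell^2$ members of the class of $H$, including $H$ itself, are joined to it by no arrow. In particular, $v$ is inactive for at most $\ell^2$ members of a class.

Suppose that $r$ members of a class have $v$ active and satisfy Eq. (A1). Each has at most $2^m$ outgoing arrows, while there are at least $r(r-\ell^2)/2$ arrows among them. So $r\le2^{m+1}+\ell^2$, and
$$|\mathcal H|\le2\,(2^{m+1}+2\ell^2)\,|\mathcal H-v|.\qquad∎$$

## Appendix B: Proof of Lemma 4

Both constructions use cover-free families [21]. For $M\ge2$, there are $M$ subsets of a block of $O(\log M)$ sources, none contained in the union of one or two others. Indeed, independent uniform subsets of $r$ points fail with probability at most $M^3(7/8)^r$, which is below $1$ for $r\ge16\log_2M$. The method of conditional expectations finds such sets in time polynomial in $M$. We add one common point to all of them and call them *tags*.

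### 1. Pairs of order $k$

Reserve a source $p$, two disjoint blocks $L_1,L_2$ of $\lfloor n/3\rfloor$ other sources, and a further block carrying a tag $\tau$ for each of the $2N$ labels. Give the vertices distinct sets $e_u$, each consisting of one point of $L_1$ and $k-2\ge1$ points of $L_2$. There are $\Theta(n^{k-1})$ such sets. The generators are
$$
\begin{aligned}
\text{label }u:\quad&A_u=\{p\}\cup e_u,\qquad K_u=\{p\}\cup\tau(u),\\
\text{label }\bar u:\quad&B_u=\big((L_1\cup L_2)\setminus e_u\big)\cup\tau(\bar u),\\
&B'_u=L_1\cup\tau(\bar u),\qquad K_{\bar u}=\{p\}\cup\tau(\bar u).
\end{aligned}
$$

A union of two generators contains no tag other than theirs, so only a set $A_v$ can spoil a link. The union $A_u\cup K_u$ meets $L_1\cup L_2$ in $e_u$, so it contains no other $A_v$. The union $B_u\cup B'_u$ omits $p$. The unions $B'_u\cup K_{\bar u}$ and $K_u\cup K_{\bar v}$ miss $L_2$. All four are therefore links, which gives (W1) and (W2).

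Any two tagged generators intersect. The set $A_u$ meets every generator containing $p$, and it meets every $B'_v$ in $L_1$. It is disjoint from $B_v$ exactly when $e_u\subseteq e_v$, that is, when $u=v$. This gives (W3).

### 2. Pairs of any order

Tags for all labels would now occupy too many sources. We route the links through a permutation network instead. By the theorem of Beneš [22], for every permutation $\varphi$ of the subsets of $[d]$ there are permutations $\varphi_0=\mathrm{id},\varphi_1,\dots,\varphi_{2d-1}=\varphi$ such that $\varphi_t(z)$ and $\varphi_{t+1}(z)$ always differ in at most one element. They can be found in time $2^{O(d)}$.

Reserve a block $\Omega=[d]$, four further sources $p,p',q,q'$, and a block of tags $\tau(j,t,h,s)$ indexed by
$$1\le j\le\Delta,\qquad0\le t<2d,\qquad0\le h\le d,\qquad0\le s\le d^2.$$
There are $O(\Delta n^4)$ tags, so we can take $d=n-O(\log(n\Delta))$. For a large enough absolute constant $b$, the hypothesis gives $N\le\binom d{\lfloor d/2\rfloor}$. Assign distinct $\lfloor d/2\rfloor$-sets $e_u\subseteq\Omega$ to the vertices, and take the generators
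$$A_u=\{p,p'\}\cup e_u,\qquad B_u=\{q,q'\}\cup(\Omega\setminus e_u),$$
labeled $u$ and $\bar u$. For $z\subseteq\Omega$ define a *relay*
$$R(j,t,z)=\{p,q\}\cup z\cup\tau\Big(j,t,|z|,\sum_{i\in z}i\Big),$$
where the sum serves as a checksum, as in Ref. [23].

By König's edge-coloring theorem, the ordered edges $(u,v)$ split into $\Delta$ classes, each with distinct first vertices and distinct second vertices. Within class $j$, extend $e_u\mapsto\Omega\setminus e_v$ to a permutation $\varphi$ and take its Beneš sequence. For each $(u,v)$ in the class, add the relays $R(j,t,\varphi_t(e_u))$ as generators labeled $u$. Different ordered edges receive different relays, because each $\varphi_t$ is injective.

We show that in the chain
$$A_u,\ R(j,0,e_u),\ \dots,\ R(j,2d-1,\Omega\setminus e_v),\ B_v$$
the union of two consecutive members contains no third generator.

For two relays with sets $z,z'$, the union omits $p'$ and $q'$, so it can contain only relays. A contained relay has the tag of one of the two, say the one with set $z$. Its set is then a subset of $z\cup z'$ with the same size and sum as $z$. Since $|z\cup z'|\le|z|+1$, that subset is $z$.

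The first union of the chain omits $q'$, contains one tag and meets $\Omega$ in $e_u$. Comparing sizes within $\Omega$ shows that it contains only its two generators. The last union omits $p'$, and the same argument applies. Finally, no $A_u$ or $B_u$ contains another generator. This proves (W1) and (W2).

A relay meets every generator in $p$ or $q$. The sets $A_u$ share $p$, the sets $B_u$ share $q$, and $A_u\cap B_v=\emptyset$ exactly when $u=v$. This proves (W3). Every step of both constructions takes time $2^{O(n)}$. ∎
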